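\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\soph}{\mathrm{soph}}
\newcommand{\hGL}{h^{\GL}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\End}{End}

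\title{The Structure of Large Orbits:\\[4pt]
\large An Explicit Sophistication Gap for Linear Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee proved by counting that some strings with a very simple
sufficient statistic have no useful one among the orbits of subgroups of
$\GL(n,2)$. We show that this already happens for a polynomial-time
source. The main step is a structure theorem valid for every subgroup.
For fixed $0<\eta\le1/20$ and large $n$, an orbit with at least
$2^{n^{1-\eta}}$ points contains either an injective image of
$\F_2^{\lceil n^\eta\rceil}$ under a polynomial map of degree at most
$\lceil1/\eta\rceil$, or an orbit of an abelian linear group with
$2^{\Omega(n^{1-16\eta})}$ points. For a small absolute constant
$\gamma>0$ we then construct a set of at least $2^{n-n^{1-\gamma}}$
strings, recognisable and samplable in polynomial time. Once a
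$2^{-n^\gamma}$ fraction of it is discarded, it has density at most
$2^{-n^\gamma}$ in every orbit with at least $2^{n^{1-\gamma}}$ points.
Its typical elements have sophistication $O(\log n)$ and linear-symmetric
sophistication $n-O(n^{1-\gamma})$. The vertical separation that we prove
between the two structure functions is about $n^\gamma$, which is less
than counting gives.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Orbits as models}

In algorithmic statistics a finite set $S\ni x$ is a sufficient statistic
for the string $x$ if $C(S)+\log|S|$ is close to the Kolmogorov complexity
$C(x)$. The least complexity of such a set is the sophistication
$\soph(x)$~\cite{VV04,VS17}. A restricted class of models~\cite{VV10} can
be judged by how far it pushes this quantity up.

Banerjee~\cite{Ba26} studied the models supplied by linear symmetry,
namely the orbits on $\F_2^n$ of arbitrary subgroups of $\GL(n,2)$. The
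class is rich. It includes weight classes, affine subspaces avoiding $0$,
and cosets of multiplicative subgroups of $\F_{2^n}$, each in every basis.
Nevertheless, the maximal gap theorem of that paper
\cite[Theorem~8.2 and Corollary~8.3]{Ba26} yields strings with
$\soph(x)=O(\log n)$ whose sophistication relative to orbits,
$\soph^{\GL}(x)$, is essentially $C(x)$.

\subsection{Counting and construction}

The proof of that theorem uses a single fact about orbits: there are only
$2^{\mathrm{poly}(n)}$ of them. A random set is therefore sparse in every
large orbit, and the first such set is found by exhaustive search.
Banerjee remarks that this is not explicit. In particular, it leaves open
the possibility that linear symmetry always finds some of the structure
in efficiently generated data.

An explicit example needs a set that is sparse in all large orbits at
once. Special cases of this problem have their own literature. Affine
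subspaces are treated by affine extractors and subspace-evasive
sets~\cite{Bo07,DL12,DG26}. Graphs of quadratic maps become orbits when a
constant coordinate is appended, and they belong to the theory of
polynomial sources~\cite{CGG24,CGZ26}. Multiplicative subgroups are
studied through exponential sums~\cite{BGK06}. None of these treats an
arbitrary linear group. General results on abelian subgroups do not reduce
the problem to the known cases either, since a $2$-group of order $2^k$
may have no abelian subgroup of order above $2^{O(\sqrt k)}$~\cite{Ol78}.

Hashing with limited independence works against any small class of
sources~\cite{TrV00}. One might store the key of the hash inside the
string. But a union bound over all orbits calls for a key much longer than
the string, and an orbit is free to vary the stored key. Both difficulties
can be overcome once we know what large orbits contain.

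\subsection{The question and the results}

We ask: \emph{what must a large orbit of an arbitrary linear group
contain, and can an efficient source avoid it?} All statements below are
for sufficiently large $n$.

\begin{enumerate}[label=(\arabic*)]
\item \emph{Structure of large orbits} (Theorem~\ref{thm:structure}).
Fix $0<\eta\le1/20$ and put $\lambda=\lceil n^\eta\rceil$. Every orbit
with at least $2^{n/\lambda}$ points contains an injective polynomial
image of $\F_2^\lambda$ of degree at most $\lceil1/\eta\rceil$, or an orbit
of an abelian linear group with at least $2^{n/\lambda^{16}}$ points. So
every orbit model of that size can be replaced by a model of one of these
two kinds, and the two-part code grows by only $O(\log n)$ bits
(Corollary~\ref{cor:models}).
\item \emph{An evasive code} (Theorem~\ref{thm:evasive}). For an absolute
constant $\gamma>0$ there is a polynomial-time code of length $n$ and
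redundancy at most $n^{1-\gamma}$ with the following property. Outside an
exceptional $2^{-n^\gamma}$ fraction of the code, the codewords make up at
most a $2^{-n^\gamma}$ fraction of any orbit with at least
$2^{n^{1-\gamma}}$ points.
\item \emph{An explicit gap} (Theorem~\ref{thm:gap}). For every $m$ with
$n^{1-\gamma}\le m\le n-n^{1-\gamma}$, a polynomial-time source of entropy
$m$ outputs, with probability $1-O(1/n)$, a string with
\[
 C(x)=m\pm O(\log n),\qquad \soph(x)=O(\log n),\qquad
 \soph^{\GL}(x)\ge C(x)-n^{1-\gamma}-O(\log n).
\]
\end{enumerate}

No complexity assumption is used. There are two deep inputs. One is a
factorisation theorem of Garonzi, Levy, Mar\'oti and Simion~\cite{GLMS},
which depends on the classification of finite simple groups. The other is
the polynomial Freiman--Ruzsa theorem~\cite{GGMT}, which enters through
the rapid mixing principle of Doron and Goodman~\cite{DG26}.

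Explicitness has a price. In~\cite{Ba26} cheap orbit models miss
sufficiency by about $n-C(x)$ bits, the most possible. We prove a loss of
only about $n^\gamma$ bits, and our $\gamma$ is very small. It is the gap
in sophistication that we make asymptotically maximal.

\subsection{From the gap to search}

Banerjee proposes to explain data by searching subgroup lattices for orbit
models. The counting argument limits such a search on strings defined by
an exhaustive search over sets. Result~(3) gives a limit on data that can
be generated, recognised and compressed almost optimally in polynomial
time. For these data every sufficient orbit model has to contain all but
$O(n^{1-\gamma})$ bits of the description of the string, however much
computation is spent on finding it.

\section{Preliminaries}

\subsection{Structure functions and orbits}

Logarithms are binary, $C$ is plain complexity, and $c$ is a large
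constant. An \emph{orbit} is an orbit on $\F_2^n$ of some subgroup of
$\GL(n,2)$. It is \emph{abelian} if the subgroup can be chosen abelian.
Put
\[
 h_x(\alpha)=\min\{\log|S|: x\in S,\ C(S)\le\alpha\},\qquad
 \soph(x)=\min\{\alpha: h_x(\alpha)+\alpha\le C(x)+c\log n\}.
\]
Restricting $S$ to orbits defines $\hGL_x$ and $\soph^{\GL}(x)$. By
\cite[Corollary~4.3]{Ba26} these agree with the definitions through
symmetric partitions, up to $O(1)$ shifts in $\alpha$.

\subsection{Cubes and translates}

\begin{definition}
An \emph{$(r,d)$-cube} in a binary vector space is the image of an
injective map from $\F_2^r$ whose coordinates are polynomials of degree at
most $d$.
\end{definition}

An affine subspace of dimension $r$ is an $(r,d)$-cube for every $d\ge1$.
Invertible linear maps carry cubes to cubes and abelian orbits to abelian
orbits. The next lemma explains why it is enough to find one well-behaved
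subset of an orbit.

\begin{lemma}[Averaging]\label{lem:average}
Let $O$ be an orbit of $U$ and let $\emptyset\ne T\subseteq O$. For every
set $S$,
\[
 \frac{|S\cap O|}{|O|}=\E_{g\in U}\frac{|S\cap gT|}{|gT|}.
\]
\end{lemma}

\begin{proof}
For each $y\in T$, the point $gy$ is uniform on $O$.
\end{proof}

\begin{lemma}[Cube lemma]\label{lem:cube}
Let $N=2^e$. A set that contains no $(e,d)$-cube contains at most a
$2^{1-r/N}$ fraction of any $(r,d)$-cube.
\end{lemma}

\begin{proof}
Pull the set back to $B\subseteq\F_2^r$, of density $\delta$. By $e$
applications of Cauchy--Schwarz, a uniformly random affine map
$\F_2^e\to\F_2^r$ has its image in $B$ with probability at least
$\delta^N$. No injective affine map has its image in $B$, and the map
fails to be injective with probability at most $N2^{-r}$. Hence
$\delta^N\le N2^{-r}$.
\end{proof}

\subsection{Spread distributions}

A distribution $\mu$ on a binary affine space is
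\emph{$(\theta,\beta)$-spread} if $\mu(F)\le2^{\beta-\theta\codim F}$ for
every affine subspace $F$. It is \emph{$\theta$-spread} if this holds with
$\beta=0$. Spreadness is preserved by surjective affine maps and by
convolution with any distribution.

We use the Balog--Szemer\'edi--Gowers theorem~\cite[\S2.5]{TV06} and the
polynomial Freiman--Ruzsa theorem~\cite{GGMT} in the following combined
form.

\begin{theorem}[\cite{TV06,GGMT}]\label{thm:pfr}
Let $Q\ge2$. If a non-empty set $E\subseteq\F_2^k$ has at least $|E|^3/Q$
quadruples with sum $0$, then some affine subspace $W$ satisfies
$|W|\le|E|$ and $|W\cap E|\ge Q^{-O(1)}|E|$.
\end{theorem}

Doron and Goodman~\cite{DG26} showed that spreadness grows under
convolution, and deduced that the inner product of spread sources is
almost unbiased. Their work continues that of Ben-Sasson and Ron-Zewi on
approximate duality~\cite{BR15}. The next lemma is a version of their
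result. We include a proof because our normalisation differs.

\begin{lemma}[After~\cite{DG26}]\label{lem:ip}
There is an absolute integer $C_0$ with the following property. Let
$0<\theta\le1/2$, let $y,y'$ be independent and $\theta$-spread on
$\F_2^r$, and let $f,f'$ take values in $[-1,1]$. Then
\[
 \big|\E\,f(y)f'(y')(-1)^{\langle y,y'\rangle}\big|\le2^{1-\theta^{C_0}r}.
\]
\end{lemma}

\begin{proof}
\emph{Growth.} We claim that there are absolute $c_1,C_2>0$ such that, if
$\mu$ is $(\theta,\beta)$-spread with $\theta\le2/3$ and $\beta\ge1$, then
$\mu^{*4}$ is $((1+c_1)\theta,C_2\beta)$-spread.

Let $F$ have codimension $k$, and let $\nu$ be the projection of $\mu$ to
$\F_2^k$ along the direction space of $F$. The Fourier coefficients of
$\nu^{*4}$ are non-negative, so $\mu^{*4}(F)\le\nu^{*4}(0)$. Put
$M=2^{\beta-\theta k}$, an upper bound for $\nu$, and
$Q=2^{\beta+c_1\theta k}\ge2$. If $\nu^{*4}(0)\le M/Q$, the required bound
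holds.

Otherwise let $E=\{v:\nu(v)\ge M/(8Q)\}$, so that $|E|\le8Q/M$. Quadruples
with some term outside $E$ contribute at most $M/(2Q)$ to $\nu^{*4}(0)$.
So $E$ has at least $M^{-3}/(2Q)\ge|E|^3/(2^{10}Q^4)$ quadruples with sum
$0$, and in particular $|E|\ge1/(2QM)$. Theorem~\ref{thm:pfr} gives an
affine subspace $W$ with $\nu(W)\ge Q^{-C_1}$ and
$\dim W\le3+(1+c_1)\theta k$, where $C_1\ge1$ is absolute. Take
$c_1=1/(8C_1)$. Then $\codim W\ge k/4-3$, and spreadness of $\nu$ gives
\[
 -C_1(\beta+c_1\theta k)\le\beta+2-\theta k/4 .
\]
Hence $\theta k\le8(C_1+3)\beta$. With $C_2=16(C_1+3)$, the required bound
on $\mu^{*4}(F)$ is then at least $1$. This proves the claim.

\emph{Bias.} Let $\mu,\mu'$ be the laws of $y,y'$. Applying the claim
$O(\log(1/\theta))$ times, we find $\beta$ and an even $J$ with
$2\beta\le J\le\theta^{-O(1)}$ such that $\mu^{*J}$ and $\mu'^{*J}$ are
$(2/3,\beta)$-spread. Write $\hat\mu(z)=\E(-1)^{\langle y,z\rangle}$, and
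let $\Lambda$ be the quantity to be bounded. By Jensen's inequality,
\[
 \Lambda^J\le\E_y\big(\E_{y'}f'(y')(-1)^{\langle y,y'\rangle}\big)^J
 \le\E_{z\sim\mu'^{*J}}|\hat\mu(z)|,
\]
and therefore
\[
 \Lambda^{J^2}\le\|\mu'^{*J}\|_\infty\sum_z\hat\mu(z)^J
 =\|\mu'^{*J}\|_\infty\,2^r\mu^{*J}(0)\le2^{2\beta-r/3}.
\]
Choose $C_0$ so that $3J^2\le\theta^{-C_0}$.
\end{proof}

\section{The structure of large orbits}
\label{sec:structure}

\begin{theorem}[Structure]\label{thm:structure}
Fix $0<\eta\le1/20$, and put $d=\lceil1/\eta\rceil$ and
$\lambda=\lceil n^\eta\rceil$. For all sufficiently large $n$, every orbit
$O\subseteq\F_2^n$ with $\log|O|\ge n/\lambda$ contains
\begin{enumerate}[label=(\alph*),nosep]
\item a $(\lambda,d)$-cube, or
\item an abelian orbit $T$ with $\log|T|\ge n/\lambda^{16}$.
\end{enumerate}
\end{theorem}

The abelian group in (b) need not lie inside the group that defines $O$.
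For the rest of the section we fix $O$ as in the theorem and take $n$
large.

\subsection{Reduction to nilpotent groups}

\begin{lemma}\label{lem:nilpotent}
$O$ contains an orbit $Px$ of a nilpotent group $P\le\GL(n,2)$ with
$\log|Px|\ge n/\lambda^2$.
\end{lemma}

\begin{proof}
Let $O$ be an orbit of $U$. By~\cite[Theorem~1.3]{GLMS}, a non-trivial
finite group $U$ is a setwise product of at most $1+6(\log\log|U|)^2$
solvable subgroups. Here $|U|\le2^{n^2}$, so there are $O(\log^2n)$
factors. A solvable linear group of degree $n$ has derived length
$O(\log n)$~\cite{Ne72}.

Let $G$ be one of the factors, and let $H\le G$ be minimal with $G=HG'$.
Every maximal subgroup $M$ of $H$ contains $H\cap G'$, since otherwise
$H=M(H\cap G')$ and $G=MG'$. So every such $M$ contains $H'$ and is normal
in $H$, which means that $H$ is nilpotent. Repeating this down the derived
series, we write $U$ as a product of $O(\log^3n)$ nilpotent subgroups.
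Then $|O|$ is at most the product of the sizes of their largest orbits
inside $O$. As $\log^3n=o(\lambda)$, one of these orbits is large enough.
\end{proof}

\subsection{Differences with small orbits}

A difference of two points that has a small orbit can be fixed at little
cost, and it then serves as a direction of an affine subspace. We exhaust
such differences first. Put $u=n/\lambda^4$.

\begin{lemma}\label{lem:greedy}
Either $O$ contains an affine subspace of dimension $\lambda$, or there
are a binary vector space $V$, a nilpotent group $G\le\GL(V)$, a $G$-orbit
$\Omega$ spanning $V$, and an injective linear map
$\sigma\colon V\to\F_2^n$ such that $|\Omega|\ge2$,
$\sigma(\Omega)\subseteq O$ and
\begin{equation}\label{eq:diff}
 |G(y-y')|\ge2^u\qquad\text{for all distinct }y,y'\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Take $P$ and $x$ from Lemma~\ref{lem:nilpotent}. We maintain a subspace
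$W$ with $x+W\subseteq Px$, starting from $W=0$. Let $H$ be the pointwise
stabiliser of $W$ in $P$. Suppose that for some $g\in H$ the vector
$v=gx-x$ lies outside $W$ and satisfies $\log|Hv|\le n/(2\lambda^3)$. Then
$x+v+W=g(x+W)\subseteq Px$, and we replace $W$ by $W+\langle v\rangle$.
This divides $|H|$ by $|Hv|$.

If the process runs for $\lambda$ steps, the first alternative holds.
Otherwise it stops with $\dim W<\lambda$ and
$\log|Hx|\ge n/(2\lambda^2)>\lambda$. Let $\Omega$ be the image of $Hx$ in
$\F_2^n/W$, let $V$ be its span, and let $G$ be the group induced by $H$ on
$V$. Then $|\Omega|\ge2$.

To check~\eqref{eq:diff} we may assume that $y'$ is the image of $x$. Then
$y-y'$ is the image of some $v=gx-x\notin W$ with $g\in H$. Since the
process has stopped,
\[
 \log|G(y-y')|\ge\log|Hv|-\dim W>n/(2\lambda^3)-\lambda\ge u .
\]
Finally, $Hx+W=H(x+W)\subseteq O$. So any linear section $\sigma$ of the
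quotient map over $V$ sends $\Omega$ into $O$.
\end{proof}

The first alternative gives case (a) of the theorem, so we assume the
second from now on. It suffices to find the cube or the abelian orbit
inside $\Omega$. Indeed $\sigma$ preserves cubes, and an abelian group
acting on $\sigma(V)$ extends to $\F_2^n$ by the identity on a complement.

Condition~\eqref{eq:diff} lets us pass from the order of a normal subgroup
to the size of its orbits.

\begin{lemma}\label{lem:base}
If $N\trianglelefteq G$ and $\log|N|\le n/\lambda^9$, then
$\log|Ny|\ge\log|N|/(2\lambda^4)$ for every $y\in\Omega$.
\end{lemma}

\begin{proof}
All $N$-orbits in $\Omega$ have the same size. If the bound fails, any
$2\lambda^4$ points of $\Omega$ are fixed by a non-identity element of
$N$. Put $r=2\lambda^4+1$. Since $\Omega$ spans $V$, we can choose
successively $z_i\in N$ and $y_i\in\Omega$, for $1\le i\le r$, such that
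$z_i$ fixes $y_1,\dots,y_{i-1}$ and moves $y_i$.

Let $Z$ be the centraliser of $z_1,\dots,z_r$ in $G$. The conjugacy class
of each $z_i$ lies in $N$, so $|G:Z|\le|N|^r\le2^{u/2}$. Let $V_i$ be the
span of $Zy_1\cup\dots\cup Zy_i$. The map $z_i-1$ vanishes on $V_{i-1}$.
Its image on $V_i$ contains $Z(z_iy_i-y_i)$, which has at least $2^{u/2}$
elements by~\eqref{eq:diff}. Hence $\dim V_i-\dim V_{i-1}\ge u/2$ for every
$i$. This gives $\dim V\ge ru/2>n$, a contradiction.
\end{proof}

\subsection{Products of commutators}

Let $A$ be a maximal abelian normal subgroup of $G$. Because $G$ is
nilpotent, $A$ is its own centraliser. For the same reason there is a
series $1=A_0<A_1<\dots<A_k=A$ of normal subgroups of $G$ in which each
$A_i/A_{i-1}$ has prime order and is central in $G/A_{i-1}$. Choose
$a_i\in A_i\setminus A_{i-1}$, and let $G_i$ be the centraliser of $A_i$ in
$G$. For $g\in G_{i-1}$ write
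\[
 ga_ig^{-1}=a_i\,\zeta_i(g),\qquad \zeta_i(g)\in A_{i-1}.
\]
Since $G_{i-1}$ centralises $A_{i-1}$, the map $\zeta_i$ is a
homomorphism. Its kernel is $G_i$. Its image $B_i$ equals $[A_i,G_{i-1}]$
and so is normal in $G$. As $G_0=G$ and $G_k=A$, we have
\begin{equation}\label{eq:chain}
 \prod_{i=1}^k|B_i|=|G:A| .
\end{equation}

Let $R\subseteq\End(V)$ be the commutative algebra spanned by $A$. Let
$\fb_i$ be the ideal of $R$ generated by $\{z-1:z\in B_i\}$, and put
$\fb_I=\prod_{i\in I}\fb_i$, with $\fb_\emptyset=R$. These ideals are
invariant under conjugation by $G$.

\begin{lemma}\label{lem:count}
At most $n^2$ sets $I\subseteq\{1,\dots,k\}$ satisfy $\fb_I\ne0$.
\end{lemma}

\begin{proof}
Let $R_i$ be the span of $A_i$. For a $G$-invariant ideal $\fa$ of $R$,
let $f_i(\fa)$ be the dimension of the image of $R_i$ in $R/\Ann\fa$. We
claim that
\begin{equation}\label{eq:pascal}
 f_i(\fa)\ge f_{i-1}(\fa)+f_{i-1}(\fa\fb_i).
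\end{equation}
Consider the linear map
\[
 R_{i-1}\to(R_i+\Ann\fa)/(R_{i-1}+\Ann\fa),\qquad \rho\mapsto a_i\rho .
\]
Its target has dimension $f_i(\fa)-f_{i-1}(\fa)$. Let $\rho$ be in its
kernel, so that $a_i\rho\in\rho'+\Ann\fa$ for some $\rho'\in R_{i-1}$.
Conjugation by $g\in G_{i-1}$ fixes $\rho$ and $\rho'$ and preserves
$\Ann\fa$. Subtracting the two relations gives
$a_i(\zeta_i(g)-1)\rho\in\Ann\fa$. This holds for every $g\in G_{i-1}$,
and $a_i$ is a unit, so $\rho\in\Ann(\fa\fb_i)$. The map therefore has rank
at least $f_{i-1}(\fa\fb_i)$, which proves~\eqref{eq:pascal}.

Iterating~\eqref{eq:pascal} gives
$n^2\ge\dim R=f_k(R)\ge\sum_If_0(\fb_I)$. Since $R_0=\F_2$, we have
$f_0(\fb_I)=1$ whenever $\fb_I\ne0$.
\end{proof}

\subsection{The dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Put $s=n/\lambda^{11}$.

\emph{The case $\log|A|\ge s$.} If a prime $p\ge2^s$ divides $|A|$, an
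element of order $p$ has an orbit of size $p$ in $\Omega$. Otherwise some
$A_i$ has $s\le\log|A_i|\le2s$. By Lemma~\ref{lem:base} its orbits in
$\Omega$ have logarithmic size at least $s/(2\lambda^4)\ge n/\lambda^{16}$.
Either way (b) holds.

\emph{The case $\log|A|<s$.} Now $k<s$ and $\log|B_i|<s$ for all $i$. Also
$\log|G|\ge u$ by~\eqref{eq:diff}. Call $i$ \emph{large} if
$\log|B_i|\ge\lambda^6$. By~\eqref{eq:chain} the number of large indices
is at least
\[
 (u-s-s\lambda^6)/s=\lambda^7-\lambda^6-1\ge\lambda^6 .
\]
A random set of $\lambda$ large indices contains a given $d$-element set
with probability at most $\lambda^{-5d}\le n^{-5}$. By
Lemma~\ref{lem:count} there is therefore a set
$J=\{i_1,\dots,i_\lambda\}$ of large indices with $\fb_I=0$ for every
$I\subseteq J$ of size $d$. The same then holds for larger subsets of $J$.

Fix $y\in\Omega$. By Lemma~\ref{lem:base},
$|B_{i_l}y|\ge2^{\lambda^2/2}>3^\lambda$. So we can choose
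$z_l\in B_{i_l}$ successively such that $z_ly$ differs from all the points
$z_1^{e_1}\cdots z_{l-1}^{e_{l-1}}y$ with exponents in $\{-1,0,1\}$. For
$t\in\{0,1\}^\lambda$ define
\[
 \psi(t)=z_1^{t_1}\cdots z_\lambda^{t_\lambda}y
 =\prod_{l=1}^\lambda\big(1+t_l(z_l-1)\big)\,y .
\]
The $z_l$ commute. So if $\psi(t)=\psi(t')$ with $t\ne t'$, the last
coordinate $l$ in which $t$ and $t'$ differ contradicts the choice of
$z_l$. Hence $\psi$ is injective. When the product is expanded, the
coefficient of each monomial of degree at least $d$ lies in $\fb_Iy=0$ for
the corresponding $I\subseteq J$. Thus (a) holds.
\end{proof}

\begin{corollary}[Two kinds of model suffice]\label{cor:models}
Let $O$ be as in Theorem~\ref{thm:structure} and let $x\in O$. There is a
set $T$ of type (a) or (b) with $x\in T\subseteq O$ and
\[
 C(T)+\log|T|\le C(O)+\log|O|+O(\log n).
\]
\end{corollary}

\begin{proof}
From $O$, $\lambda$ and $d$, find by search a subset $T_0$ of type (a) or
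(b) and a group $U$ with orbit $O$. A given point of $O$ is missed by
$\lceil n|O|/|T_0|\rceil$ random translates $gT_0$, $g\in U$, with
probability at most $e^{-n}$. So some list of that many translates covers
$O$. Take the first such list, and describe a member containing $x$ by its
index.
\end{proof}

\section{The code}
\label{sec:code}

We keep $\eta$, $\lambda$ and $d$ from Theorem~\ref{thm:structure}. The
other notation of Section~\ref{sec:structure} is no longer needed, and
$\eta$ will be fixed in Section~\ref{sec:encoding}.

The code uses two keys, both stored in the codeword. A short key $a$
protects against cubes, and a longer key $b$ protects against abelian
orbits. Each key is the coefficient list of a polynomial over a field of
characteristic $2$, and $|a|,|b|$ denote their lengths in bits. We use the
standard fact that the values of a uniformly random polynomial of degree
less than $N$ are uniform and $N$-wise independent.

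\subsection{Check bits against cubes}

Put $j=\lceil\lambda^{1/10}\rceil$, and let $N=2^e$ be the least power of
two with $N\ge j^2$. Put $w=(e+1)^d$, which bounds the number of monomials
of degree at most $d$ in $e$ variables. Since $w$ is polylogarithmic in
$n$, we have $w\le j/2$. Let $q$ be the least power of two above $n^2$, and
let $\omega$ generate $\F_q^\times$.

Regard a string $v$ of length $L\le n$ as a polynomial over $\F_2$ of
degree less than $L$. Put $L'=\lceil2wL/j\rceil$ and define linear maps
\[
 \Lambda_i(v)=\big(v(\omega^{ij}),v(\omega^{ij+1}),\dots,
 v(\omega^{ij+j-1})\big)\in\F_2^{\,j\log q},\qquad 0\le i<L'.
\]
The next lemma is the folded Wronskian argument of Guruswami and
Kopparty~\cite{GK16}.

\begin{lemma}[\cite{GK16}]\label{lem:wronskian}
If $W\le\F_2^L$ has dimension at most $w$, then some $\Lambda_i$ is
injective on $W$.
\end{lemma}

\begin{proof}
Take a basis $f_1,\dots,f_r$ of $W$ with distinct degrees, and let
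$\Delta(X)=\det\big(f_l(\omega^{h}X)\big)_{0\le h<r,\,1\le l\le r}$. Its
leading coefficient is a Vandermonde determinant in the distinct elements
$\omega^{\deg f_l}$. So $\Delta\ne0$, and $\deg\Delta<wL$. If $\Lambda_i$
kills a nonzero element of $W$, then $\Delta(\omega^{ij+s})=0$ for
$0\le s\le j-r$. All these points are distinct, because $L'j<q-1$. If no
$\Lambda_i$ were injective, $\Delta$ would have at least $L'j/2\ge wL$
roots.
\end{proof}

The key $a$ is a polynomial of degree less than $N$ over the field with
$q^j$ elements, so $|a|=O(j^3\log n)$. Identify that field with
$\F_2^{\,j\log q}$, and let $\phi_a(y)$ be the first bit of $a(y)$. Define
\[
 \Gamma_a(v)=\big(v,\ \phi_a(\Lambda_0v),\dots,\phi_a(\Lambda_{L'-1}v)\big)
 \in\F_2^{L+L'}.
\]
Call $a$ \emph{good} if the graph of $\phi_a$ contains no $(e,d)$-cube.

\begin{proposition}\label{prop:checks}
All but a $2^{-2j}$ fraction of the keys $a$ are good. For $L\le n$, the
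set
\[
 T_L=\bigcup_{a\text{ good}}\Gamma_a(\F_2^L)
\]
contains at most a $2^{-2j}$ fraction of any $(\lambda,d)$-cube. The same
holds if a fixed number of zeros is appended to all its elements.
\end{proposition}

\begin{proof}
There are at most $2^{w(1+j\log q)}$ $(e,d)$-cubes in the space containing
the graph of $\phi_a$. Each lies in the graph with probability at most
$2^{-N}$. As $N\ge j^2$, the first claim follows.

Let $a$ be good, and suppose that $\Gamma_a(\F_2^L)$ contains an
$(e,d)$-cube $\psi(\F_2^e)$. Let $v(t)$ consist of the first $L$ bits of
$\psi(t)$. The strings $v(t)$ are distinct and lie in an affine subspace of
dimension at most $w$. By Lemma~\ref{lem:wronskian} some $\Lambda_i$ keeps
them distinct. The bit $\phi_a(\Lambda_iv(t))$ is a coordinate of
$\psi(t)$, so it has degree at most $d$. Hence
$t\mapsto(\Lambda_iv(t),\phi_a(\Lambda_iv(t)))$ defines an $(e,d)$-cube in
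the graph of $\phi_a$, a contradiction.

Appending zeros creates no cubes. Apply Lemma~\ref{lem:cube} to each good
key and sum. The fraction is at most $2^{|a|+1-\lambda/N}$, which is below
$2^{-2j}$ because $\lambda/N=\Omega(j^8)$.
\end{proof}

\subsection{Blocks against low rank}

Put
\[
 \kappa=\lambda^{-16},\qquad \theta=\kappa^3,\qquad
 \ell_0=\lambda^{50},\qquad \tau=\lambda^{18}.
\]
Let $\ell=\ell_0(1+O(w/j))$ be the output length of $\Gamma_a$ on inputs of
length $\ell_0+\tau$. With $C_0$ from Lemma~\ref{lem:ip}, put
\[
 \rho=3\ell\,\theta^{-C_0},\qquad K=4\rho\ell .
\]
The key $b$ is a polynomial of degree less than $K^2$ over
$\F_{2^{\ell_0}}$, so $|b|=K^2\ell_0$. For $u\in\F_2^{\ell_0}$ let
$\chi_b(u)$ be the first $\tau$ bits of $b(u)$. The \emph{block} encoding
$u$ is $\Gamma_a(u,\chi_b(u))\in\F_2^\ell$.

\begin{definition}
A $K\times K$ array $(v_{st})$ with entries in $\F_2^\ell$ is
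\emph{structured} if there are $\ell-\lambda$ linearly independent linear
forms $\xi$ on $\F_2^\ell$ such that each matrix $(\xi(v_{st}))$ has rank at
most $\rho+2$. The key $b$ is \emph{good} if there is no structured array
in which every entry begins with a string $(u,\chi_b(u))$ and at least
$\kappa K^2/16$ different values of $u$ occur.
\end{definition}

\begin{lemma}\label{lem:keyb}
All but a $2^{-2j}$ fraction of the keys $b$ are good.
\end{lemma}

\begin{proof}
A structured array is specified by a basis of linear forms, $\ell-\lambda$
matrices of rank at most $\rho+2$, and $\lambda$ arbitrary matrices. This
takes at most
\[
 \ell^2+2K(\rho+2)\ell+\lambda K^2\le(\lambda+1)K^2
\]
bits. A fixed array shows that $b$ is bad with probability at most
$2^{-\tau\kappa K^2/16}=2^{-\lambda^2K^2/16}$. A union bound completes the
proof.
\end{proof}

\subsection{The encoding}
\label{sec:encoding}

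For large $n$, the quantities $\ell$, $K$, $|a|$ and $|b|$ are bounded by
powers of $\lambda$ whose exponents do not depend on $\eta$. We fix a
rational $0<\eta\le1/100$ so small that, for large $n$,
\begin{equation}\label{eq:eta}
 K^2\,(|a|+|b|+j+1)\le\sqrt n<\theta n .
\end{equation}

A \emph{message} is a tuple $(a,b,u_1,\dots,u_D)$ with
$u_i\in\F_2^{\ell_0}$. Its encoding is
\[
 \Enc(a,b,u_1,\dots,u_D)=\Gamma_a(a,b,x_1,\dots,x_D),\qquad
 x_i=\Gamma_a(u_i,\chi_b(u_i)),
\]
padded with zeros to length $n$. Here $D$ is the largest number of blocks
for which the unpadded length is at most $n$. Messages then have length
$n-O(nw/j)$, and
\begin{equation}\label{eq:D}
 n/2\le D\ell\le n,\qquad D\le\theta n .
\end{equation}

Let $S_n$ be the image of $\Enc$, and let $S_n^*$ consist of the codewords
whose two keys are both good. The required fields can be constructed in
deterministic polynomial time~\cite{Sh90}, and $\omega$ can be found by
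search. So $\Enc$ is computable in polynomial time. The message appears
verbatim at fixed positions of its codeword, so decoding and testing
membership in $S_n$ also take polynomial time. The set $S_n^*$ is
computable from $n$, but we do not claim that it is efficiently so.

\section{Abelian orbits}
\label{sec:abelian}

An abelian orbit is a group whose multiplication is bilinear. We show that
if many of its points were good codewords, part of its multiplication
table would give a structured array forbidden by the key $b$.

\begin{proposition}\label{prop:abelian}
For large $n$, every abelian orbit $O\subseteq\F_2^n$ with
$\log|O|\ge\kappa n$ satisfies $|S_n^*\cap O|\le2^{-j}|O|$.
\end{proposition}

\begin{proof}
Suppose that $|S_n^*\cap O|>2^{-j}|O|$. For any $x\in\F_2^n$, write
$x_i\in\F_2^\ell$ for the bits in the position of the $i$th block.

\emph{Step 1: rare blocks.} Put $p=2^{-\kappa\ell/8}$. Call block $i$
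\emph{rare} for $x\in O$ if, among the points of $O$ that agree with $x$ in
blocks $1,\dots,i-1$, at most a $p$ fraction agree with it in block $i$.
Given the earlier blocks, a block that is not rare has fewer than $1/p$
possible values.

A codeword is determined by its keys and its blocks. So the number of
codewords in $O$ with fewer than $\kappa D/8$ rare blocks is at most
\[
 2^{|a|+|b|}\cdot2^D\cdot2^{\ell\kappa D/8}\cdot p^{-D}
 \le2^{2\theta n+\kappa n/4}\le2^{-j-1}|O|,
\]
by~\eqref{eq:eta} and~\eqref{eq:D}. Let $B$ be the set of points of
$S_n^*\cap O$ with at least $\kappa D/8$ rare blocks. Then
$|B|>2^{-j-1}|O|$.

\emph{Step 2: a bilinear source.} Write $O=Ao$ with $A$ abelian, and let
$R$ be the algebra spanned by $A$. For $f,f'\in R$ put
$(fo)\cdot(f'o)=ff'o$. This is well defined because $R$ is commutative. It
is a bilinear product on the span of $O$, and it makes $O$ an abelian
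group.

Choose a non-empty $Y\subseteq O$ that maximises
$\log|Y|-\theta\dim\aff(Y)$, where $\aff$ denotes the affine span.
Comparison with $O$ gives $|Y|\ge2^{-\theta n}|O|$. Comparison with
$Y\cap F$, for affine subspaces $F\subseteq\aff(Y)$, shows that the uniform
distribution on $Y$ is $\theta$-spread in $\aff(Y)$.

Let $y,y'$ be independent and uniform on $Y$. If $g$ is uniform on $O$,
then so is $g\cdot y\cdot y'$. Hence we can fix $g\in O$ such that
$X=g\cdot y\cdot y'$ satisfies
\begin{equation}\label{eq:dense}
 \Pr[X\in B]>2^{-j-1}.
\end{equation}

\emph{Step 3: every block has low rank.} Fix a block $i$. For a linear form
$\xi$ on $\F_2^\ell$, the bit $\xi(X_i)$ is a bilinear form in $(y,y')$. Let
$r(\xi)$ be the rank of its restriction to the direction space of
$\aff(Y)$. On $\aff(Y)\times\aff(Y)$ we can then write
\begin{equation}\label{eq:rank}
 \xi(X_i)=\langle\pi y,\pi'y'\rangle+h(y)+h'(y'),
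\end{equation}
where $\pi,\pi'$ are surjective affine maps to $\F_2^{r(\xi)}$ and $h,h'$
are affine functions. Apply Lemma~\ref{lem:ip} to $\pi y$ and $\pi'y'$,
taking for $f$ and $f'$ the conditional expectations of $(-1)^{h(y)}$ and
$(-1)^{h'(y')}$. If $r(\xi)>\rho$, we obtain
$|\E(-1)^{\xi(X_i)}|\le2^{1-3\ell}$.

Let $Z$ be the span of the forms with $r(\xi)\le\rho$. Let $z$ be uniform on
the annihilator $Z^\perp\le\F_2^\ell$ and independent of $X$. The Fourier
coefficients of $X_i+z$ equal those of $X_i$ on $Z$ and vanish elsewhere.
By Fourier inversion, the two variables give any subset of $\F_2^\ell$
probabilities that differ by at most $2^\ell\cdot2^{1-3\ell}\le2^{-\ell}$.

Suppose that $\dim Z^\perp\ge\lambda$. Then the law of $X_i+z$ is a mixture
of uniform distributions on affine subspaces of dimension $\lambda$.
Proposition~\ref{prop:checks} gives
\[
 \Pr[X\in B]\le\Pr[X_i\in T_{\ell_0+\tau}]\le2^{-2j}+2^{-\ell},
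\]
contrary to~\eqref{eq:dense}. So there are $\ell-\lambda$ linearly
independent forms with $r(\xi)\le\rho$. By~\eqref{eq:rank}, for any points
$y_1,\dots,y_K,y'_1,\dots,y'_K$ of $Y$, the array
$\big((g\cdot y_s\cdot y'_t)_i\big)_{s,t}$ is structured. This holds for
every block $i$.

\emph{Step 4: a grid of codewords.} By the pigeonhole principle there are
good keys $a,b$ such that the set $B'$ of points of $B$ with these keys
satisfies $\Pr[X\in B']\ge\delta:=2^{-|a|-|b|-j-1}$. Choose the $2K$ points
$y_s,y'_t$ independently and uniformly from $Y$, and put
$X^{st}=g\cdot y_s\cdot y'_t$. As in the K\H{o}v\'ari--S\'os--Tur\'an
argument~\cite{KST54}, two applications of Jensen's inequality give
\begin{equation}\label{eq:grid}
 \Pr[X^{st}\in B'\text{ for all }s,t]\ge\delta^{K^2}\ge2^{-\sqrt n}.
\end{equation}

\emph{Step 5: few coincidences.} First let $x$ be uniform on $O$, and fix
lists $\mathcal L_1,\dots,\mathcal L_D\subseteq\F_2^\ell$ of size at most
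$K^2$. Consider the event that block $i$ is rare for $x$ and
$x_i\in\mathcal L_i$. It depends only on $x_1,\dots,x_i$. Given
$x_1,\dots,x_{i-1}$, it has probability at most
$K^2p\le2^{-\kappa\ell/16}$. So the probability that it occurs for at least
$\kappa D/32$ values of $i$ is at most
\[
 2^D\cdot2^{-\kappa^2\ell D/512}\le2^{\theta n-\kappa^2n/1024}.
\]

Now fix $(s,t)$ and condition on all the chosen points except $y_s$. The
entries outside row $s$ are then fixed, and we let $\mathcal L_i$ consist
of their $i$th blocks. The entry $X^{st}$ is uniform on a subset of $O$ of
density at least $2^{-\theta n}$. So, except with probability
$2^{2\theta n-\kappa^2n/1024}$, fewer than $\kappa D/32$ rare blocks of
$X^{st}$ coincide with the corresponding block of an entry outside row
$s$. The same holds for the entries outside column $t$.

Since $\theta=\kappa^3$, the $2K^2$ exceptional events have total
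probability at most $2^{-\theta n}<2^{-\sqrt n}$. By~\eqref{eq:grid}, some
grid lies in $B'$ and avoids all of them.

\emph{Step 6: the forbidden array.} In this grid each entry has at least
$\kappa D/8$ rare blocks. Every other entry lies outside its row or outside
its column. So each entry has at least $\kappa D/16$ blocks in which it
differs from all other entries. By averaging, there is a block $i$ in which
the grid takes at least $\kappa K^2/16$ different values.

These values have the form $\Gamma_a(u,\chi_b(u))$ with the same $a$ and
$b$, so they involve at least $\kappa K^2/16$ different $u$. By Step~3 the
array $(X^{st}_i)_{s,t}$ is structured. This contradicts the goodness of
$b$.
\end{proof}

\section{The explicit gap}

\subsection{Sparse in every large orbit}

Put $\gamma=\eta/11$, with $\eta$ as fixed in Section~\ref{sec:encoding}.

\begin{theorem}[Evasive code]\label{thm:evasive}
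For all sufficiently large $n$, the sets
$S_n^*\subseteq S_n\subseteq\{0,1\}^n$ have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $\log|S_n|\ge n-n^{1-\gamma}$, and encoding, decoding and membership
for $S_n$ take deterministic polynomial time.
\item $|S_n\setminus S_n^*|\le2^{-n^\gamma}|S_n|$.
\item Every orbit $O$ with $\log|O|\ge n^{1-\gamma}$, of any subgroup of
$\GL(n,2)$, satisfies $|S_n^*\cap O|\le2^{-n^\gamma}|O|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $j\ge n^{\eta/10}$, and $w$ is polylogarithmic. So (i) follows from
Section~\ref{sec:encoding}, and (ii) follows from
Proposition~\ref{prop:checks} and Lemma~\ref{lem:keyb}.

For (iii), note that $n^{1-\gamma}\ge n/\lambda$. By
Theorem~\ref{thm:structure}, $O$ contains a set $T$ that is a
$(\lambda,d)$-cube or an abelian orbit with $\log|T|\ge\kappa n$. Every
translate $gT$ is of the same kind. By Proposition~\ref{prop:checks} in the
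first case and Proposition~\ref{prop:abelian} in the second, $S_n^*$
contains at most a $2^{-j}$ fraction of each translate. Now apply
Lemma~\ref{lem:average}.
\end{proof}

\subsection{Efficient structure invisible to symmetry}

For an integer $m$ with $n^{1-\gamma}\le m\le n-n^{1-\gamma}$, let
$S_{n,m}$ be the set of encodings of the messages that are zero after
their first $m$ bits. It has $2^m$ elements, and it can be recognised and
sampled uniformly in polynomial time.

\begin{theorem}[Explicit gap]\label{thm:gap}
Let $n$ be sufficiently large and let $n^{1-\gamma}\le m\le n-n^{1-\gamma}$.
All but an $O(1/n)$ fraction of the strings $x\in S_{n,m}$ satisfy:
\begin{enumerate}[label=(\alph*),nosep]
\item $C(x)=m\pm O(\log n)$, and $h_x(\alpha)=m-\alpha\pm O(\log n)$ for
$c\log n\le\alpha\le m$;
\item $\hGL_x(\alpha)\ge m-\alpha+n^\gamma-O(\log n)$ for all
$\alpha\le m-n^{1-\gamma}-c\log n$;
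\item $\soph(x)=O(\log n)$ and
$\soph^{\GL}(x)\ge C(x)-n^{1-\gamma}-O(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The keys occupy at most $\sqrt n\le m$ bits at the start of the message, so
they are uniformly distributed over $S_{n,m}$. Hence all but an $O(1/n)$
fraction of $S_{n,m}$ consists of strings $x\in S_n^*$ with
$C(x)\ge m-\log n$. Fix such a string.

(a) Fixing the first $i\le m$ bits of the message gives a subset of
$S_{n,m}$ that contains $x$, has size $2^{m-i}$, and has complexity at most
$i+O(\log n)$. This proves the upper bounds. The lower bound on $h_x$ is
the two-part code inequality $C(x)\le C(S)+\log|S|+O(\log n)$ for
$x\in S$.

(b) Let $O\ni x$ be an orbit with $C(O)\le\alpha$. Since $S_n^*$ is
computable from $n$, we can describe $x$ by $O$ and its index in
$S_n^*\cap O$. Hence
\[
 \log|S_n^*\cap O|\ge m-\alpha-O(\log n).
\]
In the stated range of $\alpha$, with $c$ large enough, this forces
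$\log|O|\ge n^{1-\gamma}$. Theorem~\ref{thm:evasive}(iii) then gives
$\log|O|\ge\log|S_n^*\cap O|+n^\gamma$.

(c) The set $S_{n,m}$ is a sufficient statistic of complexity $O(\log n)$.
By (b), $\hGL_x(\alpha)+\alpha>C(x)+c\log n$ whenever
$\alpha\le m-n^{1-\gamma}-c\log n$.
\end{proof}

For the largest permitted $m$ we obtain $\soph(x)=O(\log n)$ and
$\soph^{\GL}(x)=n-O(n^{1-\gamma})$. By (b), the conclusion is unchanged if
the slack $c\log n$ in the definition of sufficiency is raised to
$n^\gamma/2$. Two differences from the counting theorem remain.

\begin{question}
Can good keys be found in deterministic polynomial time? Fixing them would
remove the exceptional set from Theorem~\ref{thm:evasive}.
\end{question}

\begin{question}
Is there a polynomial-time source of entropy $n/2$ whose typical outputs
satisfy $\hGL_x(\alpha)\ge n-\alpha-o(n)$ for all $\alpha\le n/2-o(n)$?
Averaging over cubes with $2^\lambda$ points cannot certify a density below
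$2^{-\lambda}$, so our method does not reach this.
\end{question}

\end{document}
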